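# Epistemic Uncertainty Certified on Fixed Inputs Can Be Learned Away With Linearly Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of epistemic uncertainty report how much of a model's loss is avoidable. Debiased estimators can report more than any predictor fitted on the same labels recovers, which suggests that evaluation might be far cheaper than learning. We bound this advantage for binary labels, one label per input, and every estimator that is a lower bound in expectation on each fixed set of inputs. This class includes the grouping loss estimator of Melo et al. (2026).

Given such an estimator on $n$ labels, we show that a single learning rule, scored by leave-one-out on any dataset of $N$ points, achieves the improvement that the estimator reports on average over subsamples. With $p=(n+\log N)/N$, the shortfall is $O(p)$ for the Brier and log losses, and $O(p\log(1+1/p))$ for the decision cost at a fixed threshold. No condition on dimension, smoothness or margin is needed. For the Brier and log losses, the order is optimal once $n\ge\max(22,\log N)$. The result concerns labels only: our rule takes exponential time.

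The proof rests on a decomposition theorem for arbitrary distributions on the cube. On a small random fraction of its coordinates, any such distribution is an exact mixture of product measures that retain, on average, nearly all its leave-one-out uncertainty.

## 1 Introduction: a need to compare evaluation with learning

Before a hospital lets a black-box model score its patients, it can compare the scores with outcomes on file. Part of the observed loss is aleatoric, and no model using the same inputs could avoid it. The rest is epistemic. An audit that reveals a large epistemic loss tells the hospital that better decisions exist, but it does not supply them.

The same labels could instead train a better model. Melo et al. (2026) close their study of epistemic uncertainty on this choice. They also find empirically, following Perez-Lebel et al. (2025), that estimated excess risk predicts the gain from fine-tuning. This raises a general question. *If $n$ labels suffice to show that some loss is avoidable, how many labels does it take to avoid it?*

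There is reason to expect a large gap. The estimator of Melo et al. subtracts the sampling variance of its regional means, a variance that a predictor built on those means has to pay. Other estimators might debias far more aggressively. When inputs are sampled from a known distribution, the explainable variance of a $d$-dimensional model can be estimated from about $\sqrt d$ labels, while learning the model takes about $d$ (Dicker, 2014; Kong & Valiant, 2018).

Those savings rely on the way inputs are sampled. Benchmarks, however, are curated, and deployed populations drift. It is then natural to require that an audit remain conservative on the inputs at hand, whatever they are. The grouping loss estimator of Melo et al. has this property. We show that this property alone ties evaluation to learning. For binary labels and distinct inputs, our contributions are:

- **Every such audit is matched by a learning rule.** What it certifies with $n$ labels can be achieved, up to $\varepsilon$, with $O((n+\log(1/\varepsilon))/\varepsilon)$ labels for the Brier and log losses. A fixed decision cost requires one more logarithmic factor. The guarantee holds dataset by dataset, with no bound on computation.
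- **An exact decoupling theorem.** After subsampling, arbitrarily dependent labels can be written as conditionally independent labels, with nearly as much noise as the best leave-one-out predictor faces.
- **Matching lower bounds.** A shortfall of order $n/N$ cannot be avoided in general. For the Brier loss, the estimator of Melo et al. already attains it.

## 2 Background and related work

**Notations** Inputs lie in a standard Borel space $\mathcal X$, and labels in $\{0,1\}$. We write $f^*(x)=\mathbb P[Y=1\mid X=x]$, and $\mathcal B(q)$ for the Bernoulli law. A dataset $\mathcal D=(x_i,y_i)_{i\le N}$ **always has distinct inputs**, and $\mathcal D_{-i}$ omits its $i$-th point. Logarithms are natural.

### 2.1 Epistemic and aleatoric loss

A loss $\ell(a,y)$ scores an output $a\in[0,1]$. Its entropy is $H(q)=\min_a\mathbb E_{Y\sim\mathcal B(q)}\,\ell(a,Y)$. We consider three losses.

| Loss | $\ell(a,y)$ | $H(q)$ |
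|---|---|---|
| Brier | $(a-y)^2$ | $q(1-q)$ |
| Log | $-y\log a-(1-y)\log(1-a)$ | $-q\log q-(1-q)\log(1-q)$ |
| Decision cost, $t\in(0,1)$ | $t\,a(1-y)+(1-t)(1-a)y$ | $\min\{(1-t)q,\ t(1-q)\}$ |

In the last row, $a$ is the probability of deciding 1. Up to scale and a term depending only on $y$, this covers every cost matrix whose optimal decision is to predict 1 above the threshold $t$.

The risk of a model $f$ is $L(f)=\mathbb E\,\ell(f(X),Y)$. The aleatoric loss is $\mathrm{AL}=\mathbb E\,H(f^*(X))$, and the epistemic loss is $\mathrm{EL}(f)=L(f)-\mathrm{AL}$. For a calibrated model and the Brier loss, $\mathrm{EL}$ is the grouping loss (Kull & Flach, 2015; Perez-Lebel et al., 2023). For the decision cost, it is the excess decision risk (Perez-Lebel et al., 2025).

### 2.2 Audits

Any estimator of the epistemic loss can be written as

$$\widehat{\mathrm{EL}}(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)-U(x,y),$$

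where $U$ estimates the aleatoric loss. We work with $U$.

**Definition 1** (Valid audit)**.** *A measurable map $U:\mathcal X^n\times\{0,1\}^n\to\mathbb R$ is a valid audit if, for all distinct $x_1,\dots,x_n$ and all $\eta\in[0,1]^n$,*

$$\mathbb E_{Y\sim\otimes_i\mathcal B(\eta_i)}\,U(x,Y)\ \ge\ \frac1n\sum_{i=1}^nH(\eta_i).\tag{1}$$

With $\eta_i=f^*(x_i)$, this says that $\widehat{\mathrm{EL}}$ does not overstate, in expectation, the epistemic loss on the audited inputs. Taking $\eta\in\{0,1\}^n$ shows that $U\ge0$.

An audit may use the model, its embeddings, and any prior knowledge. It need not be stable or uniformly bounded. A randomized audit is identified with its mean.

### 2.3 Two examples

A learning rule $g$ maps a training set and a test input to an output in $[0,1]$. Its leave-one-out score is

$$\mathrm{CV}(g,\mathcal D)=\frac1N\sum_{i=1}^N\ell\big(g(x_i;\mathcal D_{-i}),y_i\big).$$

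Melo et al. (2026) partition the inputs and consider the residuals $R_i=y_i-c\circ f(x_i)$, where $c$ is a recalibration map. Let $n_j$, $\hat r_j$ and $\hat v_j$ be the count, sample mean and unbiased sample variance of the residuals in region $j$. Their estimator is

$$\widehat{\mathrm{GL}}=\sum_j\frac{n_j}{n}\Big(\hat r_j^2-\frac{\hat v_j}{n_j}\Big).\tag{2}$$

When $n_j=1$, we set $\hat v_j=\hat r_j^2$, so that the region contributes zero.

**Proposition 1** (Examples of valid audits, A.1)**.** *Any finite leave-one-out score is a valid audit. The estimator (2) equals the empirical Brier loss of $c\circ f$ minus a valid audit. This remains true when $c$ and the partition are fitted on a separate, uniformly random split.*

The pointwise plug-in estimator of decision risk in Melo et al. need not be conservative, and we make no claim about it.

### 2.4 Related work

**Epistemic Uncertainty Estimation** Repeated labels give direct access to epistemic variance (Johnson et al., 2024). With single labels, distribution-free inference on $f^*$ is severely limited (Barber, 2020). So are lower bounds on the best achievable risk in rich classes (Müller et al., 2025). We study upper bounds on that risk, for which nontrivial methods do exist.

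**Evaluation Versus Learning** Vadhan (2017) and Kothari & Livni (2018) turn tests against random labels into learners. Their reductions are computationally efficient, but increase the sample size by a polynomial. Jia & Polyanskiy (2025) bound estimation complexity by roughly the square of testing complexity, for convex orthosymmetric Gaussian models. To our knowledge, no earlier result gives a linear conversion for arbitrary estimators satisfying (1). Building a learner from a table of leave-one-out predictions goes back to Haussler et al. (1994).

**Mixtures of Product Measures** The sampling bound of Diaconis & Freedman (1980) has error of order $n^2/N$ when the identities of the sampled points are retained. Pinning lemmas (Montanari, 2008; Raghavendra & Tan, 2012) and the theorem of Austin (2020) give mixtures of approximate products. Theorem 2 below is exact and allows $n$ proportional to $N$.

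For the log loss, Theorem 2 bounds the common information of a subsample (Wyner, 1975) using the erasure entropy of the whole vector (Verdú & Weissman, 2008). Li & El Gamal (2017) bound common information by dual total correlation for log-concave densities, with an additive term quadratic in the dimension.

Three earlier ideas are close to our proof. Austin (2018) uses dual total correlation as a potential while splitting a measure. Samorodnitsky (2016) compares noise with erasure, in the opposite direction to ours. Our accounting is modeled on the barrier proof of restricted invertibility (Spielman & Srivastava, 2012).

## 3 From valid audits to learning rules

**Notation** For $N\ge n\ge1$, let $p=(n+\log N)/N$ and

$$\Delta(n,N)=\begin{cases}41\,p&\text{for the Brier loss,}\\ 5\,p&\text{for the log loss,}\\ \rho\log(1+1/\rho),\ \text{ with }\rho=\dfrac{320\,p}{t(1-t)},&\text{for the decision cost.}\end{cases}$$

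The constants are not optimized. For a dataset $\mathcal D$ of size $N$, let $\overline U(\mathcal D)$ be the average of $U$ over all ordered subsamples of $n$ distinct points.

### 3.1 Every valid audit is matched by cross-validation

**Theorem 1** (Audits yield learning rules, A.5)**.** *Let $U$ be a valid audit on $n$ labels for one of the three losses, and let $N\ge n$. There is a measurable learning rule $g$ such that, for every dataset $\mathcal D$ of $N$ points with distinct inputs,*

$$\mathrm{CV}(g,\mathcal D)\ \le\ \overline U(\mathcal D)+\Delta(n,N).\tag{3}$$

*For the Brier loss, if $18\sqrt p<1$, there is also a rule $g'$ such that, for every such $\mathcal D$,*

$$\mathrm{CV}(g',\mathcal D)\ \le\ \frac{\overline U(\mathcal D)}{1-18\sqrt p}.\tag{4}$$

The dataset need not be random, and the bounds involve no measure of complexity of the audit.

Proposition 1 and Theorem 1 are approximate converses. Cross-validation is a valid audit, and every valid audit is nearly dominated by cross-validation on a proportionally larger sample. Bound (4) has no additive term, so it stays informative when the task is nearly noiseless.

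The rate for decisions is faster than the usual conversion from squared error to decision cost would suggest. That conversion loses a square root unless a margin condition holds. Here only a logarithm is lost.

### 3.2 Exact decoupling of a subsample

Suppose that the labels follow a joint law $Q$ under which each is hard to predict from the others. We want to show that no valid audit can declare them nearly deterministic.

Condition (1) only constrains independent labels, so we need to write subsamples of $Q$ as mixtures of noisy product laws. The representation has to be exact, because an audit can magnify any approximation error.

For a law $Q$ on $\{0,1\}^R$ and a function $\Phi$ on $[0,1]$, define

$$\Psi_\Phi(Q)=\frac1{|R|}\sum_{i\in R}\mathbb E_Q\,\Phi\big(Q[Y_i=1\mid Y_{R\setminus\{i\}}]\big).$$

Then $\Psi_H(Q)$ is the smallest expected leave-one-out loss under $Q$. We write $Q_S$ for the marginal of $Q$ on $S$.

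**Theorem 2** (Exact decoupling, A.4)**.** *Let $H$ be one of the three entropies, $Q$ any law on $\{0,1\}^N$, and $1\le n\le N$. For each set $S$ of $n$ coordinates, there is a random vector $W^S\in[0,1]^S$ such that*

$$Q_S=\mathbb E\Big[\bigotimes_{i\in S}\mathcal B(W^S_i)\Big],\tag{5}$$

*and, for $S$ drawn uniformly,*

$$\mathbb E\Big[\frac1n\sum_{i\in S}H(W_i^S)\Big]\ \ge\ \Psi_H(Q)-\Delta(n,N).\tag{6}$$

*For the Brier loss, the right-hand side can be replaced by $(1-18\sqrt p)\,\Psi_H(Q)$.*

### 3.3 Rounding and erasing

We visit the coordinates in random order. Most are *erased*, meaning marginalized out. The others are *rounded*: we reveal a random number that makes the label independent of all remaining labels.

**Definition 2** (Rounding kernel)**.** *A rounding kernel is a Markov kernel $\kappa(dw\mid b)$ on $[0,1]$ with mean $b$. For binary variables $A,B$, we write $W_B$ for a variable whose law given $A$ is $\kappa(\cdot\mid\mathbb P[B=1\mid A])$. The variable $W_A$ is defined symmetrically.*

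Rounding makes the remaining labels easier to predict, and erasing makes them harder to predict. Whether the two effects balance can be checked on two bits. For concave $\Phi$, let

$$I_\Phi(A;Z)=\Phi(\mathbb EA)-\mathbb E\,\Phi(\mathbb E[A\mid Z])\ \ge0.$$

**Proposition 2** (Reduction to two bits, A.2)**.** *Assume $p\le1/5$. Let $\kappa$ be a rounding kernel, let $\Phi\ge0$ be continuous and concave, and let $\gamma,\varepsilon\ge0$. Suppose that, with $\pi=2p$,*

$$\pi\big[I_\Phi(A;W_B)+I_\Phi(B;W_A)\big]\le I_\Phi(A;B)+I_\Phi(B;A)\quad\text{for all binary }A,B,\tag{7}$$

$$\int H(w)\,\kappa(dw\mid b)\ge\gamma\,\Phi(b)-\varepsilon\quad\text{for all }b\in[0,1].\tag{8}$$

*Then every law $Q$ on $\{0,1\}^N$ has representations (5) for which the left-hand side of (6) is at least $(1-1/N)\,\gamma\,\Psi_\Phi(Q)-\varepsilon$.*

**Proposition 3** (Three rounding kernels, A.3)**.** *Conditions (7) and (8) can be met as follows.*

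*(a) Log loss: for any integer $k\ge1$, with $\Phi=H$, $\pi\le1/k$ and $(\gamma,\varepsilon)=(1,1/k)$.*

*(b) Brier loss: for $0<\delta\le1/2$, with $\Phi=H$, $\pi\le\delta^2/10$, and $(\gamma,\varepsilon)$ equal to either $(1,2\delta^2)$ or $(1-4\delta,0)$.*

*(c) Decision cost: for $\sigma=t(1-t)$ and $0<\rho\le\sigma/2$, with*

$$\Phi(q)=H(q)+\frac\rho2\log\Big(1+\frac{|q-t|}\rho\Big),\qquad\pi\le\frac{\sigma\rho}{160},\qquad\gamma=1,\qquad\varepsilon=\rho+\frac\rho2\log\Big(1+\frac1\rho\Big).$$

The random order is what allows both directions to be summed in (7). Cases (b) and (c) use this: information leaked about $A$ is sometimes paid for by information erased about $B$.

## 4 Consequences and limits

### 4.1 Audited loss is an achievable fine-tuning gain

Let $\mathcal D_m$ denote $m$ i.i.d. points from a distribution $P$ with a non-atomic input law. For a class $\mathcal P$ of such distributions, define the best audit bias and the best learning error:

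$$\mathrm{bias}_n=\inf_{U\text{ valid}}\ \sup_{P\in\mathcal P}\big(\mathbb E\,U(\mathcal D_n)-\mathrm{AL}\big),\qquad\mathrm{err}_m=\inf_g\ \sup_{P\in\mathcal P}\mathbb E\,\mathrm{EL}\big(g(\cdot\,;\mathcal D_m)\big).$$

**Proposition 4** (Sample complexity, A.6)**.** *Let $N\ge n$, and consider distributions with non-atomic input laws.*

*(a) For every valid audit on $n$ labels, there is a predictor $\hat g$ trained on $N-1$ labels such that, for all $P$ and all models $f$ of finite risk,*

$$L(f)-\mathbb E\,L(\hat g)\ \ge\ \mathbb E\,\widehat{\mathrm{EL}}(f)-\Delta(n,N).$$

*(b) For every class $\mathcal P$,*

$$\mathrm{err}_{N-1}-\Delta(n,N)\ \le\ \mathrm{bias}_n\ \le\ \mathrm{err}_{n-1}.$$

*(c) Replace (1) by the requirement that $U\ge\frac1n\sum_iH(\eta_i)$ with probability at least $1-\alpha$, for some $\alpha\in[0,1)$. Then there is a predictor $\hat g$ trained on $N-1+n$ labels such that, for all $P$,*

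$$\mathbb E\,\mathrm{EL}(\hat g)\le\frac{2-\alpha}{1-\alpha}\,\mathbb E\,|U(\mathcal D_n)-\mathrm{AL}|+\Delta(n,N).$$

Part (b) turns any minimax lower bound for learning into a lower bound for valid audits. Part (c) covers confidence bounds at any level.

**The role of fixed inputs** Validity on average over a known input law would not be enough. Let $X$ be uniform on $[0,1]$, cut into $J\ge2$ equal cells, and consider

$$U_0=\frac1n\sum_iy_i-\frac{J}{n(n-1)}\sum_{i\ne j}y_iy_j\mathbf 1_{x_i,x_j\text{ in the same cell}}.$$

By Jensen's inequality, $\mathbb EU_0\ge\mathrm{AL}$ for the Brier loss, with equality when $f^*$ is constant on cells. Its variance is $O(1/n+J/n^2)$, so about $\sqrt J$ labels suffice.

On this class, drawing the cell values as fair bits gives $\mathrm{err}_m\ge\frac14(1-1/J)^m$. Part (b) with $N=\lfloor J/2\rfloor+1$ then yields $\mathrm{bias}_n\ge\frac18-82(n+\log J)/J$. A valid audit therefore needs order $J$ labels.

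### 4.2 A forecaster in closed form

The rule of Theorem 1 is defined through a convex program. For sequential prediction with the log loss, one can write down a formula at the cost of a logarithm.

**Proposition 5** (Audits compress labels, A.7)**.** *Let $U$ be a valid audit on $n$ labels for the log loss, and fix $N\ge n$ distinct inputs $x$. Let $q(y)\propto\exp(-N\,\overline U(x,y))$ on $\{0,1\}^N$. Then, for every $y$,*

$$\sum_{i=1}^N-\log q(y_i\mid y_1,\dots,y_{i-1})\ \le\ N\,\overline U(x,y)+6\,(n+\log N)\Big(1+\log\frac Nn\Big).$$

For $n\ge\log N$, the last term has the familiar form of the redundancy of a model with $O(n)$ parameters (Rissanen, 1984). This holds however complicated the audit is.

### 4.3 The shortfall cannot be removed

**Proposition 6** (Lower bounds, A.8)**.** *Let $\mathcal X=[0,1]$ and $N\ge n\ge2$.*

*(a) Take uniform inputs, the model $c\circ f\equiv1/2$, and the estimator (2) on $n$ labels with $n$ equal cells. For every predictor $\hat g$ trained on $N$ labels, there is an $f^*$ for which, in Brier loss,*

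$$L(c\circ f)-\mathbb E\,L(\hat g)\ \le\ \mathbb E\,\widehat{\mathrm{GL}}-\frac n{128N}.$$

*(b) For the Brier and log losses, there is a valid audit such that every rule $g$ has, on some dataset of size $N$,*

$$\mathrm{CV}(g,\mathcal D)-\overline U(\mathcal D)\ \ge\ \frac{n-1}{10N}-\frac1N.$$

*The same holds for the decision cost at $t=1/2$, with the last term replaced by $1/(4\sqrt N)$.*

Thus (3) is optimal up to constants for the Brier and log losses when $n\ge\max(22,\log N)$. For decisions at $t=1/2$, it is optimal up to a logarithm when $n\ge7\sqrt N$.

For $n\ge\log N$, part (a) shows that the variance correction of Melo et al. already has the largest possible worst-case advantage over learning, up to a constant.

## 5 Conclusion: loss certified on fixed inputs is loss that can be removed

An audit that is conservative on fixed inputs determines a predictor. For binary labels and a fixed tolerance, that predictor realizes the audited improvement with a constant multiple of the audit's labels. The constant depends neither on the input space nor on the audit. Larger savings require something outside this setting, such as repeated labels or reliance on how the inputs are sampled.

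Our rules take exponential time, so auditing may still be much cheaper computationally. We do not know whether every efficient audit yields an efficient rule with linearly many labels. We also leave open whether the logarithm in the decision bound is needed.

## Reproducibility statement

This work is theoretical and uses no data. Appendix A proves every theorem and proposition.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1: Examples of valid audits

Under a product law, $g(x_i;\mathcal D_{-i})$ is independent of $Y_i$. Its expected loss is therefore at least $H(\eta_i)$.

For (2), the mean of $R_i^2$ over region $j$ equals $\hat r_j^2+\frac{n_j-1}{n_j}\hat v_j$. Hence

$$\widehat{\mathrm{GL}}=\frac1n\sum_iR_i^2-U,\qquad U=\sum_j\frac{n_j}n\hat v_j.$$

For $n_j\ge2$, $\hat v_j$ is the average of $(R_i-R_{i'})^2/2$ over pairs of distinct points in the region. By independence, each term has mean at least $(H(\eta_i)+H(\eta_{i'}))/2$. For $n_j=1$, we have $\mathbb ER_i^2\ge H(\eta_i)$. Summing gives (1).

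With sample splitting, condition on the fitting labels. This gives (1) with the average taken over the evaluation split. Averaging over the split gives (1) for the whole sample. □

### A.2 Proof of Proposition 2: Reduction to two bits

**Step 1: two operations.** Let $Q$ be a law on $\{0,1\}^R$ with $|R|\ge2$, and let $j\in R$. Write $y_{-j}$ for the other coordinates, $Q_{-j}$ for their law, and $b(y_{-j})=Q[Y_j=1\mid y_{-j}]$.

- *Erasing* $j$ replaces $Q$ by $Q_{-j}$.
- *Rounding* $j$ uses the joint law $Q_{-j}(y_{-j})\,\kappa(dw\mid b(y_{-j}))$. We draw $W$ from its second marginal, and replace $Q$ by the conditional law $Q^W$ of $Y_{-j}$ given $W$.

Since $\kappa$ has mean $b$,

$$\mathbb E\big[W\,Q^W(y_{-j})\big]=Q_{-j}(y_{-j})\,b(y_{-j})=Q[Y_j=1,\ Y_{-j}=y_{-j}].$$

The same computation applies to $1-W$ and $Y_j=0$. Therefore

$$Q=\mathbb E\big[\mathcal B(W)\otimes Q^W\big].\tag{9}$$

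If $j$ is uniform on $R$, condition (8) also gives

$$\mathbb E\,H(W)\ge\gamma\,\Psi_\Phi(Q)-\varepsilon.\tag{10}$$

**Step 2: the effect of one operation.** Let $(i,j)$ be a uniform ordered pair of distinct coordinates, and let $O=Y_{R\setminus\{i,j\}}$. Write $I_\Phi(\cdot\,;\cdot\mid O)$ for $I_\Phi$ computed under the conditional law given $O$. Set

$$M=\mathbb E\,\Psi_\Phi(Q_{-j})=\mathbb E\,\Phi\big(Q[Y_i=1\mid O]\big).$$

By the definition of $I_\Phi$,

$$\Psi_\Phi(Q)=M-\mathbb E\,I_\Phi(Y_i;Y_j\mid O),\qquad\mathbb E\,\Psi_\Phi(Q^W)=M-\mathbb E\,I_\Phi(Y_i;W\mid O).$$

Given $i$, $j$ and $O$, the pair $(Y_i,W)$ is distributed as $(A,W_B)$ for $(A,B)=(Y_i,Y_j)$. We apply (7) and average. Since $(i,j)$ and $(j,i)$ have the same law,

$$\pi\,\mathbb E\,I_\Phi(Y_i;W\mid O)\le\mathbb E\,I_\Phi(Y_i;Y_j\mid O).$$

As $I_\Phi\ge0$, for every $\pi'\in[0,\pi]$ we obtain

$$(1-\pi')\,\mathbb E\,\Psi_\Phi(Q_{-j})+\pi'\,\mathbb E\,\Psi_\Phi(Q^W)\ \ge\ \Psi_\Phi(Q).\tag{11}$$

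**Step 3: the construction.** Draw a uniform ordering $i_1,\dots,i_N$ of the coordinates. Independently, draw $T_1,\dots,T_{N-n}$ i.i.d. from $\mathcal B(\pi)$. Let

$$Z_s=T_s\,\mathbf 1_{T_1+\dots+T_{s-1}<n},\qquad K=\sum_sZ_s=\min\Big(n,\sum_sT_s\Big).$$

Start from $Q_1=Q$. For $s=1,\dots,N-n$:

- if $Z_s=1$, round $i_s$ and call the value drawn $W_{i_s}$;
- otherwise, erase $i_s$.

Call the resulting law $Q_{s+1}$. Let $S$ consist of the $K$ rounded coordinates and the last $n-K$ coordinates of the ordering. On the latter, draw the $W_i\in\{0,1\}$ jointly from the corresponding marginal of $Q_{N-n+1}$.

The positions used depend only on $T$, so $S$ is uniform.

**Step 4: exactness.** Fix the ordering and $T$, and let $S_s=S\cap\{i_s,\dots,i_N\}$. We claim that

$$(Q_s)_{S_s}=\mathbb E\Big[\bigotimes_{i\in S_s}\mathcal B(W_i)\ \Big|\ Q_s\Big].$$

For $s=N-n+1$, this expresses a law as a mixture of point masses. We then proceed by backward induction. An erasure does not change the marginal on $S_s$, and a rounding step is handled by (9).

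Taking $s=1$, and averaging over the orderings and values of $T$ that produce a given $S$, proves (5).

**Step 5: the entropy retained.** Fix $s\le N-n$ and condition on $Z_s=1$. On this event, $Z_u=T_u$ for all $u<s$. The event is decreasing in each such $T_u$, so Bayes' rule gives

$$\mathbb P[T_u=1\mid T_1,\dots,T_{u-1},\ Z_s=1]\le\pi.$$

Given $T_1,\dots,T_{u-1}$, the state $Q_u$ and the set of remaining coordinates are independent of $(T_v)_{v\ge u}$. Given this state and all of $T$, the coordinate $i_u$ is uniform among those remaining. Thus (11) applies at every step $u<s$, and

$$\mathbb E[\Psi_\Phi(Q_s)\mid Z_s=1]\ge\Psi_\Phi(Q).$$

By (10), $\mathbb E[H(W_{i_s})\mid Z_s=1]\ge\gamma\Psi_\Phi(Q)-\varepsilon$. Summing over $s$ and using $H\ge0$,

$$\mathbb E\Big[\frac1n\sum_{i\in S}H(W_i)\Big]\ge\frac{\mathbb EK}n\,\gamma\,\Psi_\Phi(Q)-\varepsilon.$$

Finally, $p\le1/5$ gives $N-n\ge0.8N$, so $(N-n)\pi\ge1.6\,(n+\log N)$. Since $1.6\,(1-1/e)>1$, Markov's inequality gives

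$$\mathbb P[K<n]\le e^n\,\mathbb E\,e^{-\sum_sT_s}\le\exp\big(n-(1-1/e)(N-n)\pi\big)\le\frac1N.$$

Hence $\mathbb EK/n\ge1-1/N$. □

### A.3 Proof of Proposition 3: Three rounding kernels

Let $A,B$ have means $\alpha,\beta$ and variances $V_A,V_B$, and let $C=|\mathrm{Cov}(A,B)|$. If $C=0$, the bits are independent and every term in (7) vanishes. We therefore assume $C>0$.

Then $b=\mathbb P[B=1\mid A]$ takes two values $b_0<\beta<b_1$. With $\xi=b_1-b_0$ and any function $\varphi$,

$$C=V_A\xi,\qquad\mathbb E|b-\beta|=2C,\qquad|\mathrm{Cov}(A,\varphi(b))|=V_A\,|\varphi(b_1)-\varphi(b_0)|.\tag{12}$$

#### (a) Log loss

Let $\kappa(\cdot\mid b)$ be the law of the mean of $k$ independent $\mathcal B(b)$ variables. Here $I_\Phi$ is Shannon's mutual information.

The variable $W_B$ is a function of $k$ copies of $B$ that are independent given $A$. Subadditivity of entropy and data processing give $I(A;W_B)\le k\,I(A;B)$. The same holds with $A$ and $B$ exchanged, which proves (7).

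For $0<b<1$, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$H(b)-\mathbb EH(W)=\mathbb E\,\mathrm{KL}\big(\mathcal B(W)\,\|\,\mathcal B(b)\big)\le\frac{\mathbb E(W-b)^2}{b(1-b)}=\frac1k.$$

For $b\in\{0,1\}$, we have $W=b$. This proves (8).

#### (b) Brier loss

**The kernel.** Run a Brownian motion from $b$, absorbed at 0 and 1, until an independent exponential time of mean $2\delta^2$. Explicitly, let $\mathsf s(z)=\sinh(z/\delta)$, and let $\nu$ be Lebesgue measure plus unit masses at 0 and 1. The kernel has the following density with respect to $\nu$:

$$k_0(b)=\frac{\mathsf s(1-b)}{\mathsf s(1)},\qquad k_1(b)=\frac{\mathsf s(b)}{\mathsf s(1)},\qquad k_w(b)=\frac{\mathsf s(\min(b,w))\ \mathsf s(1-\max(b,w))}{\delta\,\mathsf s(1)}\quad(0<w<1).$$

This is a Green's function. For bounded Borel $\varphi$, the function $u(b)=\int\varphi\,d\kappa(\cdot\mid b)$ is the unique solution with Lipschitz derivative of

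$$u-\delta^2u''=\varphi\ \text{ a.e.},\qquad u(0)=\varphi(0),\quad u(1)=\varphi(1).\tag{13}$$

Taking $\varphi=1$ and $\varphi(w)=w$ shows that $\kappa$ is a rounding kernel. Taking $\varphi=H$ gives

$$H(b)-\mathbb EH(W)=2\delta^2\Big(1-\frac{\cosh((b-1/2)/\delta)}{\cosh(1/(2\delta))}\Big).$$

This is at most $2\delta^2$. It also vanishes at 0 and 1 and is $2\delta$-Lipschitz, so it is at most $2\delta\min(b,1-b)\le4\delta H(b)$. Both versions of (8) follow.

**The two-bit inequality.** Here $I_\Phi(A;Z)=\mathrm{Var}\,\mathbb E[A\mid Z]$. Thus $I_\Phi(A;B)=C^2/V_B$ and $I_\Phi(B;A)=V_A\xi^2$.

*Case 1: $\xi\ge\delta$.* Then $I_\Phi(A;W_B)\le V_A\le I_\Phi(B;A)/\delta^2$.

*Case 2: $\xi<\delta$.* Let $m_w=\mathbb E\,k_w(b)$ and $d_w=k_w(b_1)-k_w(b_0)$. By (12),

$$I_\Phi(A;W_B)=V_A^2\int\frac{d_w^2}{m_w}\,d\nu(w).\tag{14}$$

For each $w$, the ratio $k_w(b)/\mathsf s(b)$ is nonincreasing in $b$. The map $z\mapsto\log(\sinh z/z)$ is 1-Lipschitz. Hence

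$$k_w(b_0)\ge\frac{b_0}{b_1}\,e^{-\xi/\delta}\,k_w(b_1).$$

It follows that

$$m_w\ge\frac{\beta}{e\,b_1}\,k_w(b_1),\qquad d_w\le\Big(\frac\xi{b_1}+\frac\xi\delta\Big)k_w(b_1).$$

Where $d_w>0$, we therefore have $d_w/m_w\le2e\xi/(\delta\beta)$. By the symmetry $(b,w)\mapsto(1-b,1-w)$, where $d_w<0$ we have $|d_w|/m_w\le2e\xi/(\delta(1-\beta))$.

Next, apply (13) to the indicator of a Borel set. Then $0\le u\le1$ and $|u''|\le\delta^{-2}$. Since $\delta\le1/2$, every point of $[0,1]$ has another at distance $\delta$, and Taylor's formula gives $|u'|\le3/(2\delta)$. So the positive and negative parts of $d_w$ each have integral at most $3\xi/(2\delta)$.

Substituting in (14),

$$I_\Phi(A;W_B)\le V_A^2\cdot\frac{3\xi}{2\delta}\cdot\frac{2e\xi}\delta\Big(\frac1\beta+\frac1{1-\beta}\Big)=\frac{3e}{\delta^2}\,I_\Phi(A;B).$$

In both cases, $\delta^2I_\Phi(A;W_B)\le I_\Phi(B;A)+3e\,I_\Phi(A;B)$. Adding the symmetric bound and using $1+3e<10$ proves (7).

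#### (c) Decision cost

**The kernel.** Let $\lambda=\rho/\sigma\le1/2$. The kernel is supported on $\{0,t,1\}$, with masses

$$k_t(b)=\frac{(1-\lambda)H(b)}\sigma,\qquad k_1(b)=b-t\,k_t(b),\qquad k_0(b)=1-b-(1-t)\,k_t(b).$$

The masses sum to 1 and have mean $b$. They satisfy $k_1(b)\ge\lambda b$ and $k_0(b)\ge\lambda(1-b)$. The functions $k_t,k_1,k_0$ have Lipschitz constants at most

$$\frac{1-\lambda}\sigma,\qquad\frac1{1-t},\qquad\frac1t,\tag{15}$$

whose sum is at most $2/\sigma$.

Since $H(t)=\sigma=\max H$, we have $\mathbb EH(W)=(1-\lambda)H(b)\ge H(b)-\rho$. This gives (8).

**Bounds on $I_\Phi$.** The logarithm in $\Phi$ cancels the kink of $H$. So $\Phi$ is continuously differentiable and concave, with

$$\omega(q):=-\Phi''(q)=\frac\rho{2(|q-t|+\rho)^2}.$$

Let $z=|\alpha-t|$, $d_A=z+\rho$ and $d_B=|\beta-t|+\rho$. Both $d_A$ and $d_B$ are at most 1. For a displacement $\pm u$ with $u\ge0$, the gap between $\Phi$ and its tangent at $\alpha$ is

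$$D=\int_0^u(u-s)\,\omega(\alpha\pm s)\,ds.$$

We claim that

$$\frac\rho{4d_A}\cdot\frac{u^2}{d_A+u}\ \le\ D\ \le\ \frac{2u^2}{d_A+u}.\tag{16}$$

For the lower bound, use $\omega(\alpha\pm s)\ge\rho/(2(d_A+s)^2)$. With $v=u/d_A$, this gives

$$D\ge\frac\rho2\big(v-\log(1+v)\big)\ge\frac{\rho v^2}{4(1+v)}.$$

For the upper bound, use $|\alpha\pm s-t|\ge|z-s|$ to bound $\int_0^u\omega(\alpha\pm s)\,ds$.

- If $u\le z$, the integral is at most $\dfrac{\rho u}{2d_A(z-u+\rho)}\le\dfrac u{2d_A}$.
- If $u>z$, it is at most $\dfrac z{2d_A}+\dfrac{u-z}{2(u-z+\rho)}\le\dfrac u{2d_A}+\dfrac u{2(u+\rho)}\le\dfrac u{d_A}$.

The integral is also at most 1. So $D\le u\min(1,u/d_A)$, which proves (16).

For a discrete variable $Z$, the quantity $I_\Phi(A;Z)$ is the mean of $D$ at the displacement $\mathbb E[A\mid Z]-\alpha$. On the event $Z=w$, this displacement equals $\mathrm{Cov}(A,\mathbf 1_{Z=w})/\mathbb P[Z=w]$.

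**The right-hand side of (7).** By (16),

$$I_\Phi(A;B)\ge\frac{\rho C^2}{4d_A}\Big(\frac1{d_A\beta+C}+\frac1{d_A(1-\beta)+C}\Big)\ge\frac{\rho C^2}{4d_A(d_AV_B+C)}.$$

Define the symmetric quantity

$$m=\min\{d_A(d_AV_B+C),\ d_B(d_BV_A+C)\}.$$

Then

$$I_\Phi(A;B)+I_\Phi(B;A)\ge\frac{\rho C^2}{4m}.\tag{17}$$

Since $d_A,d_B,V_A,V_B\le1$, we also have

$$\text{(i) }\ m\le d_AV_B+C,\qquad\text{(ii) }\ m\le d_Ad_B+C,\qquad\text{(iii) }\ m\le d_BV_A+C.$$

**The left-hand side of (7).** For $w\in\{0,t,1\}$, let $s_w=|k_w(b_1)-k_w(b_0)|/\xi$. Outcomes with $s_w=0$ contribute nothing. For the others, let $r_w=\mathbb E\,k_w(b)/s_w$. By (12) and (16),

$$I_\Phi(A;W_B)\le2C^2\sum_w\frac{s_w}{d_Ar_w+C}.\tag{18}$$

We show that every denominator is at least $m/5$. Flipping both bits and replacing $t$ by $1-t$ if needed, assume $\beta\le t$.

*Case 1: $b_1\le t$.* On $[0,t]$, both $k_t$ and $k_1$ are proportional to $b$. So $r_t=r_1=\beta\ge V_B$, and (i) applies. On the same interval, $k_0(b)=\lambda(1-t)+s_0(t-b)$ with $s_0\le1/t$. So $r_0\ge\lambda\sigma+t-\beta=d_B$, and (ii) applies.

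*Case 2: $b_1>t$ and $t-\beta\ge\rho$.* Then $C=V_A\xi\ge V_A(t-\beta)\ge V_Ad_B/2$. By (iii), $m\le3C$.

*Case 3: $t-\beta<\rho$.* Then $d_B<2\rho$ and $\beta\ge t/2$. Using (15),

$$r_1\ge\lambda\beta(1-t)\ge\frac\rho2,\qquad r_0\ge\lambda(1-\beta)t\ge\rho,\qquad r_t\ge\mathbb EH(b)\ge\sigma-\rho-2C\ge\rho-2C.$$

The bound on $\mathbb EH(b)$ uses (12) and the fact that $H$ is 1-Lipschitz. As $r_t\ge0$, it implies $r_t+C\ge\rho/2$. For all three outcomes, therefore,

$$d_Ar_w+C\ \ge\ d_A(r_w+C)\ \ge\ \frac{d_A\rho}2\ \ge\ \frac{d_Ad_B}4.$$

The left-hand side is also at least $C$. By (ii), it is at least $m/5$.

Now (15) and (18) give $I_\Phi(A;W_B)\le20C^2/(\sigma m)$. The same bound holds for $I_\Phi(B;W_A)$. Comparing with (17) proves (7) for $\pi\le\sigma\rho/160$. □

### A.4 Proof of Theorem 2: Exact decoupling

If $\Delta(n,N)\ge\max H$, it suffices to draw $W^S$ from $Q_S$. Otherwise we combine Propositions 2 and 3, using $1/N\le p$.

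**Log loss.** We may assume $p\le1/5$. Take $k=\lfloor1/(2p)\rfloor$, so that $1/k\le2p/(1-2p)\le10p/3$. The shortfall is at most $1/k+(\log2)/N\le5p$.

**Brier loss.** We may assume $p\le1/80$. Take $\delta^2=20p$. The shortfall is at most $2\delta^2+1/(4N)\le41p$.

The multiplicative bound is trivial unless $18\sqrt p<1$. In that case $\delta<1/4$, and

$$(1-1/N)(1-4\delta)\ge1-p-4\sqrt{20p}\ge1-18\sqrt p.$$

**Decision cost.** Take $\rho=320p/\sigma$. The map $\rho\mapsto\rho\log(1+1/\rho)$ is increasing, and $\sigma\le1/4$. If $\rho>\sigma/2$, then $\Delta\ge\frac\sigma2\log9>\sigma=\max H$.

Otherwise $p\le1/5$, and Proposition 3(c) applies with $\pi=2p$. Since $\Phi\ge H$, the shortfall is at most

$$\frac\sigma N+\rho+\frac\rho2\log\Big(1+\frac1\rho\Big)\le\rho\log\Big(1+\frac1\rho\Big).$$

Here we used $\sigma/N\le\rho/5120$ and $\frac12\log(1+1/\rho)\ge\log3>1.09$. □

### A.5 Proof of Theorem 1: Audits yield learning rules

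Let $(\gamma,\Delta)=(1,\Delta(n,N))$ for (3), and $(\gamma,\Delta)=(1-18\sqrt p,0)$ for (4). Fix distinct inputs $x_1,\dots,x_N$.

Let $Q$ be any law of the labels. Apply (1) to each product law in (5), then average over $W^S$ and over ordered subsamples. Theorem 2 gives

$$\mathbb E_Q\,\overline U(x,Y)\ \ge\ \gamma\,\Psi_H(Q)-\Delta.\tag{19}$$

A *table* is a vector $a=(a_i(y_{-i}))_{i,y_{-i}}\in[0,1]^{N2^{N-1}}$. Define

$$F(a,y)=\frac\gamma N\sum_i\ell\big(a_i(y_{-i}),y_i\big)-\overline U(x,y).$$

Let $\mathcal K$ be the set of real vectors $(v_y)_y$ such that some table satisfies $F(a,y)\le v_y$ for all $y$. It is nonempty and stable under increasing coordinates. It is convex and closed, because $\ell$ is convex and lower semicontinuous in its first argument and the tables form a compact set.

Suppose that the constant vector $\Delta$ is not in $\mathcal K$. Strict separation gives a nonnegative normal vector, which we normalize to a law $Q$. Then

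$$\inf_{a\in(0,1)^{N2^{N-1}}}\mathbb E_QF(a,Y)>\Delta.$$

Each entry of $a$ can be optimized separately, so this infimum equals $\gamma\Psi_H(Q)-\mathbb E_Q\overline U$. This contradicts (19). Hence some table has $F(a,y)\le\Delta$ for all $y$.

These tables form a compact convex set. Choose its unique element of smallest Euclidean norm. Since $\overline U$ is symmetric, this choice commutes with permutations of the data. Thus $a_i(y_{-i})$ depends only on $x_i$ and the unordered set $\mathcal D_{-i}$, and it defines $g(x_i;\mathcal D_{-i})$.

For measurability, the minimal norm is lower semicontinuous in the finite vector $\overline U(x,\cdot)$. The chosen table therefore has a Borel graph, and so is a Borel function of that vector. On inputs with ties, set $g=1/2$. □

### A.6 Proof of Proposition 4: Sample complexity

**(a)** The inputs are almost surely distinct. Let $\hat g=g(\cdot\,;\mathcal D_{N-1})$. Then $\mathbb E\,\mathrm{CV}(g,\mathcal D_N)=\mathbb EL(\hat g)$ and $\mathbb E\,\overline U(\mathcal D_N)=\mathbb E\,U(\mathcal D_n)$. Taking expectations in (3),

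$$\mathbb EL(\hat g)\le\mathbb E\,U(\mathcal D_n)+\Delta(n,N).\tag{20}$$

The claim follows from $\mathbb E\,\widehat{\mathrm{EL}}(f)=L(f)-\mathbb E\,U(\mathcal D_n)$.

**(b)** Subtracting $\mathrm{AL}$ in (20) gives the lower bound. For the upper bound, the leave-one-out score on $n$ points is a valid audit, and its bias is the expected epistemic loss of the rule trained on $n-1$ points. For the log loss, first clip predictions away from 0 and 1, at an arbitrarily small cost.

**(c)** Clip $U$ to $[0,\max H]$. This preserves coverage and does not increase $|U-\mathrm{AL}|$. For a constant $u$, define

$$U_u=u+\frac{(U-u)_+}{1-\alpha}.$$

Let $\bar H=\frac1n\sum_iH(\eta_i)$. Coverage gives $\mathbb E(U-u)_+\ge(1-\alpha)(\bar H-u)_+$, so $U_u$ satisfies (1).

Now take $u=U'$, the value of $U$ on $n$ separate labels, and apply (20) conditionally on $U'$. The rule is measurable in $u$ by A.5. Since $U$ and $U'$ are i.i.d.,

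$$\mathbb E(U-U')_+=\tfrac12\,\mathbb E|U-U'|\le\mathbb E|U-\mathrm{AL}|.$$

Also, $\mathbb EU'-\mathrm{AL}\le\mathbb E|U-\mathrm{AL}|$. Combining these bounds proves the claim. □

### A.7 Proof of Proposition 5: Audits compress labels

Let $\mathcal Z=\sum_y\exp(-N\overline U(x,y))$. The cumulative loss equals $N\overline U(x,y)+\log\mathcal Z$. Writing $\mathrm{Ent}$ for Shannon entropy,

$$\log\mathcal Z=\mathrm{Ent}(q)-N\,\mathbb E_q\overline U.$$

Apply the chain rule along a uniform ordering. With $R_M$ a uniform set of $M$ coordinates,

$$\mathrm{Ent}(q)=\sum_{M=1}^N\mathbb E\,\Psi_H(q_{R_M}).$$

Each term with $M<n$ is at most $\log2$. For $M\ge n$, apply (19) on $R_M$ and average over $R_M$. The term is then at most $\mathbb E_q\overline U+5(n+\log M)/M$. Since $\overline U\ge0$,

$$\log\mathcal Z\le n\log2+5(n+\log N)\sum_{M=n}^N\frac1M\le6\,(n+\log N)\Big(1+\log\frac Nn\Big).\qquad\square$$

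### A.8 Proof of Proposition 6: Lower bounds

**(a)** Let $f^*=1/2+\delta\zeta_j$ on cell $j$, where the $\zeta_j$ are independent uniform signs and $\delta^2=n/(32N)$.

When $n_j\ge2$, the quantity $\hat r_j^2-\hat v_j/n_j$ is unbiased for $\delta^2$. So, for every choice of signs,

$$\mathbb E\,\widehat{\mathrm{GL}}=\delta^2\big(1-(1-1/n)^{n-1}\big)\ge\frac{\delta^2}2.$$

On average over the signs, the best predictor is the posterior mean. Its gain over the constant $1/2$ is $\delta^2\,\mathbb E\hat\zeta_1^2$, where $\hat\zeta_1=\mathbb E[\zeta_1\mid\mathcal D_N]$. The first cell receives $N/n$ labels on average, and the other labels carry no information about $\zeta_1$. By Pinsker's inequality,

$$\mathbb E\hat\zeta_1^2\le2I(\zeta_1;\mathcal D_N)\le\frac{2N}n\,\mathrm{KL}\big(\mathcal B(\tfrac12+\delta)\,\|\,\mathcal B(\tfrac12)\big)\le\frac{8N\delta^2}n=\frac14.$$

For some choice of signs, the shortfall is therefore at least $\delta^2/4=n/(128N)$.

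**(b)** All three entropies, with $t=1/2$, satisfy $H(q)\le H(\frac12)-\frac14+q(1-q)$. Since a second moment is at least a variance,

$$U(y)=H(\tfrac12)-\frac14+\frac1n\Big(\sum_{i=1}^n\big(y_i-\tfrac12\big)\Big)^2$$

is a valid audit.

Write $s_i=2y_i-1$ and $M=\sum_{i=2}^Ns_i$. Consider the exchangeable law

$$Q(s)\propto\exp\Big(-\frac{(s_1+M)^2}{2N}\Big).$$

Under $Q$, the conditional mean of $s_1$ given the other labels is $\mu=-\tanh(M/N)$.

Let $\theta=-\mathbb E[s_1s_2]$, so that $\mathbb EM^2=(N-1)(1-(N-2)\theta)$. Since $z\tanh z\ge\frac34z^2$ on $[-1,1]$,

$$(N-1)\,\theta=\mathbb E[M\tanh(M/N)]\ge\frac3{4N}\,\mathbb EM^2.$$

Hence $\theta\ge0$ and $N\theta\ge\frac34(1-N\theta)$, which gives $\theta\ge3/(7N)$. Consequently,

$$\mathbb E_Q\overline U=H(\tfrac12)-\frac{(n-1)\theta}4\le H(\tfrac12)-\frac{n-1}{10N}.$$

On the other hand, $\mathbb E\mu^2\le\mathbb EM^2/N^2\le1/N$, and every rule satisfies

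$$\mathbb E_Q\,\mathrm{CV}\ \ge\ \Psi_H(Q)=\mathbb E\,H\Big(\frac{1+\mu}2\Big).$$

For the Brier and log losses, this is at least $H(\frac12)-\mathbb E\mu^2\ge H(\frac12)-1/N$. For the decision cost, it equals $H(\frac12)-\mathbb E|\mu|/4\ge H(\frac12)-1/(4\sqrt N)$.

The claimed shortfall thus holds on average under $Q$, and hence for some labeling. □
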